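\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An elementary proof of asymptotic normality for doubly weighted M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{negi2020}, which establishes asymptotic normality of M-estimators weighted by estimated treatment and response probabilities. The objective function need not be convex or twice differentiable. The proof replaces the Taylor remainders of the objective, one observation at a time, by random linear functions, and then maximizes a quadratic. It needs no empirical process theory and no uniform law of large numbers. It also shows that two hypotheses of the theorem, stochastic equicontinuity and an approximate first order condition, can be dropped. The same argument covers quantile regression and, when a conditional model is correct, misspecified weights.
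\end{abstract}

\section{Introduction}\label{intro}
Observational studies often face two kinds of selection at once. Units select into treatment, and some outcomes are never recorded. \citet{negi2020} corrects for both by dividing each term of an M-estimation objective by the product of two estimated probabilities. The main result of that paper, its Theorem 2, is that the resulting \textit{doubly weighted} estimator is asymptotically normal, with a variance no larger than under known weights.\footnote{All numbering refers to the November 2020 version. The paper was later published as \citet{negi2024}.} This paper proves that theorem by elementary means.

The effect of a first step on the asymptotic variance is well understood [\citet{pierce1982}, \citet{wooldridge2007}, \citet{lok2021}]. The shortest derivations expand the first order conditions, which requires a second derivative of the objective and so does not reach the theorem in question. The convexity method of \citet{hjort1993} does not reach it either, since the objective may be nonconvex. The proof in \citet{negi2020} follows \citet{andrews1994}. It invokes four results of \citet{newey1994} and \textit{assumes} that a score process with estimated weights is stochastically equicontinuous, which leaves that property to be verified by empirical process methods. For problems without a first step, \citet{pollard1985} and \citet[Theorem 5.23]{vaart1998} avoid such an assumption on the score by approximating the objective with a quadratic. They control the error with maximal inequalities that rest on entropy bounds and chaining.

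This paper also uses a quadratic approximation, but obtains it from two short lemmas. The first says that the ratios of estimated to true weights, viewed as a vector in $\mathbb{R}^N$, are within Euclidean distance $o_p(1)$ of their linearization. The Cauchy--Schwarz inequality then accounts for the first step. The second bounds a sum of centered Lipschitz functions, less a quadratic, by replacing each summand with a linear function. It holds at all scales at once, so the rate of convergence needs no separate proof. The only limit theorems of probability that I use are the ordinary law of large numbers (LLN) and central limit theorem (CLT).

Several ingredients are borrowed. Replacing Lipschitz summands by linear ones in turn is the method of \citet{maurer2016}, who extends \citet{meir2003}. Subtracting a quadratic instead of localizing is the `\textit{offset}' device of \citet{liang2015}, and contraction and offsets are combined for risk bounds in, for example, \citet{kanade2022}. Up to its constant, the second lemma follows from symmetrization and Lemma 7 of \citet{maurer2016}. The direct proof given here needs neither symmetrization nor Khintchine's inequality. The consistency step is that of \citet{wald1949}, and the final completion of the square is as in \citet{pollard1985} and \citet{vaart1998}. The contribution is to show that these tools suffice for the whole theorem.

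Sections \ref{model} and \ref{id} set out the model and the weights. Section \ref{theory} states the theorem, compares its hypotheses with the original ones, and presents the two lemmas. Section \ref{strongid} treats misspecified weights and section \ref{end} concludes. Complete proofs are in appendix \ref{prf}.

\section{Potential outcomes and the population problem}\label{model}
Write $Y(0)$ and $Y(1)$ for the potential outcomes, $W$ for the treatment indicator, and $X$ for a row vector of covariates. The vector $(X,W,S)$ is always observed, where $S$ indicates that the realized outcome $Y(W)$ is recorded. The data are $N$ i.i.d.\ draws, and a subscript $i$ denotes evaluation at the $i$th draw.

The two groups are estimated separately, so I fix $g\in\{0,1\}$ and mostly omit it from the notation. The objective function is $q(\theta)\equiv q(Y(g),X,\theta)$, where $\theta\in\Theta\subset\mathbb{R}^k$.\footnote{Gradients are column vectors and $\norm{\cdot}$ is the Euclidean norm. As usual, functions of data and parameters are jointly measurable, and estimators, suprema and infima are taken to be measurable.}

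\begin{assumption}{(Identification of $\theta^0$)}\label{as:id}
The function $\E[q(\theta)]$ attains its minimum over $\Theta$ at $\theta^0$ and nowhere else.
\end{assumption}

\section{Identification by double weighting}\label{id}
Since $q(\theta)$ is observed only when $S=1$ and $W=g$, both selection mechanisms must be restricted. Let $p(X)=\PP(W=1|X)$ and $r(X,W)=\PP(S=1|X,W)$.

\begin{assumption}{(Unconfoundedness, missing at random, and overlap)}\label{as:ign}
The pair $(Y(0),Y(1))$ is independent of $W$ given $X$, and of $S$ given $(X,W)$. For some constants $\kappa,\eta>0$, $\PP(W=g|X)>\kappa$ and $\eta<r(X,W)<1$.
\end{assumption}

\begin{lemma}{(Identification)}\label{lem:id}
Under assumption \ref{as:ign}, the weight
\[
\omega=\frac{S\cdot\ind\{W=g\}}{r(X,g)\cdot\PP(W=g|X)}
\]
is bounded and satisfies $\E[\omega|Y(g),X]=1$. Hence $\E[\omega q(\theta)]=\E[q(\theta)]$ whenever $q(\theta)$ is integrable.
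\end{lemma}

\section{Asymptotic theory under weak identification}\label{theory}
Let $G=G(X,\gamma)\in(0,1)$ and $R=R(X,W,\delta)>0$ be parametric models for $p$ and $r$, and put $\alpha=(\gamma',\delta')'$. The two models combine into one likelihood for $(W,S)$ given $X$, and the double weight is its reciprocal on the selected sample:
\[
f(\alpha)=G^W(1-G)^{1-W}R^S(1-R)^{1-S},\qquad
\omega(\alpha)=\frac{S\cdot\ind\{W=g\}}{f(\alpha)}.
\]
The score $s(\alpha)=\nabla\log f(\alpha)$ stacks the two binary response scores
\begin{equation}\label{scores}
d(\gamma)=\frac{W-G}{G(1-G)}\nabla_\gamma G,\qquad
b(\delta)=\frac{S-R}{R(1-R)}\nabla_\delta R.
\end{equation}
Without an argument, $s$, $d$ and $b$ are evaluated at the value $\alpha_0$ defined next.

\begin{assumption}{(Correctly specified first step)}\label{as:first}
At some $\alpha_0=(\gamma_0',\delta_0')'$ we have $G=p$ and $R=r$, so that $\omega(\alpha_0)=\omega$. The maximum likelihood estimator $\hat\alpha=(\hat\gamma',\hat\delta')'$ satisfies
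\begin{equation}\label{if}
\sqrt N(\hat\alpha-\alpha_0)=J^{-1}\frac1{\sqrt N}\sum_{i=1}^N s_i+o_p(1),\qquad
J=\begin{pmatrix}\E(dd')&0\\0&\E(bb')\end{pmatrix}.
\end{equation}
\end{assumption}

The doubly weighted estimator $\hat\theta$ is any minimizer over $\Theta$ of
\[
Q_N(\theta)=\frac1N\sum_{i=1}^N\omega_i(\hat\alpha)\,q_i(\theta).
\]

\begin{assumption}{(Regularity)}\label{as:reg}
There are balls $\mathcal{T}\subset\Theta$ and $\mathcal{A}$ of positive radius, centered at $\theta^0$ and $\alpha_0$, for which the following hold.
\begin{enumerate}
\item[i)] $\Theta$ is compact, $\E[\sup_\Theta|q(\theta)|]<\infty$, and for each $\theta\in\Theta$ the function $q$ is almost surely continuous at $\theta$.
\item[ii)] There is a score $h(\theta)\equiv h(Y(g),X,\theta)$ with $\E[\sup_{\mathcal T}\norm{h(\theta)}^2]<\infty$ such that, almost surely, $h(\cdot)$ is continuous at $\theta^0$ and
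\begin{equation}\label{ftc}
q(\theta+u)-q(\theta)=\int_0^1h(\theta+xu)'u\,dx\qquad\text{whenever }\theta,\ \theta+u\in\mathcal T.
\end{equation}
\item[iii)] On $\mathcal A$, the models $G$ and $R$ are continuously differentiable and $f>0$. Moreover, $B\equiv\sup_{\mathcal A}\norm{s(\alpha)}$ satisfies $\E(B^2)<\infty$.
\item[iv)] $\E[\omega h(\theta)]$ is continuously differentiable on $\mathcal T$, and its Jacobian $H$ at $\theta^0$ is nonsingular.
\end{enumerate}
\end{assumption}

\begin{theorem}{(Consistency and asymptotic normality)}\label{thm:main}
Let assumptions \ref{as:id}--\ref{as:reg} hold and put $l=\omega h(\theta^0)$. Then $\hat\theta\overset{p}{\to}\theta^0$ and
\[
\sqrt N(\hat\theta-\theta^0)\overset{d}{\to}N\big(0,H^{-1}\Omega H^{-1}\big),
\]
where $\Omega=\E(ll')-\E(lb')\E(bb')^{-1}\E(bl')-\E(ld')\E(dd')^{-1}\E(dl')$.
\end{theorem}

This is the conclusion of Theorem 2 of \citet{negi2020}, under weaker hypotheses. Assumptions \ref{as:id}--\ref{as:first} are the standing assumptions of that paper. In particular, (\ref{if}) is its equation (9), the usual likelihood expansion at an interior point, which is taken as given there as it is here. Overlap is understood to apply to the group being estimated.\footnote{\citet{negi2020} displays only the bound $p(X)>\kappa$, but describes it as overlap for both groups and treats both weights as bounded. With no condition on $1-p(X)$, the matrix $\E(ll')$ for $g=0$ need not be finite.} In assumption \ref{as:reg}, part i) is among the consistency conditions that the original theorem inherits. Part ii) follows from its conditions i), ii) and iv), part iii) from v) and vi), and part iv) from vii) and viii). Its conditions iii) and ix), the approximate first order condition and stochastic equicontinuity, are not needed.

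Two further differences are useful in applications. First, part ii) allows kinks. For quantile regression, $q(\theta)=c_\tau(Y(g)-X\theta)$ with $c_\tau(y)=(\tau-\ind\{y<0\})y$, identity (\ref{ftc}) holds with $h(\theta)=-X'(\tau-\ind\{Y(g)<X\theta\})$. Part ii) is then satisfied if $\E\norm{X}^2<\infty$ and $\PP(Y(g)=X\theta^0)=0$. Second, the original proof uses boundedness of $\omega(\alpha)$ near $\alpha_0$, which overlap does not imply. If a logit in a normally distributed covariate is fitted to a randomized treatment, then $\omega(\alpha)$ is unbounded at every nonzero slope. The present proof needs a bound only at $\alpha_0$.

The proof rests on two lemmas. For the first, write the estimated weights as
\[
\omega_i(\hat\alpha)=\rho_i\,\omega_i,\qquad \rho_i=f_i(\alpha_0)/f_i(\hat\alpha).
\]

\begin{lemma}{(Linearization of the weights)}\label{lem:weights}
Under assumption \ref{as:reg} iii), if $\sqrt N(\hat\alpha-\alpha_0)=O_p(1)$, then
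\[
\max_{i\le N}|\rho_i-1|=o_p(1),\qquad
\sum_{i=1}^N\big[\rho_i-1+s_i'(\hat\alpha-\alpha_0)\big]^2=o_p(1),\qquad
\sum_{i=1}^N(\rho_i-1)^2=O_p(1).
\]
\end{lemma}

The second lemma takes the place of stochastic equicontinuity.

\begin{lemma}{(Replacement by linear functions)}\label{lem:swap}
Let $U\subset\mathbb{R}^k$ be a closed ball centered at the origin. Let $\psi$ be a random function on $U$ such that, for all $u,v\in U$,
\[
\psi(0)=0,\qquad \E[\psi(u)]=0,\qquad |\psi(u)-\psi(v)|\le L\norm{u-v},
\]
where $L\ge0$ and $\E(L^2)<\infty$. If $(\psi_i,L_i)$ are i.i.d.\ copies of $(\psi,L)$, then for every $\lambda>0$,
\begin{equation}\label{offset}
\E\max_{u\in U}\bigg\{\sum_{i=1}^N\psi_i(u)-\lambda N\norm{u}^2\bigg\}\le\frac{k^2\,\E(L^2)}{\lambda}.
\end{equation}
\end{lemma}

I apply lemma \ref{lem:swap} to the centered remainder in the linear approximation of $\omega q(\theta^0+u)$. On a shrinking ball, its Lipschitz constant tends to zero in mean square. Together with lemma \ref{lem:weights}, this gives
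\begin{equation}\label{quad}
N\big[Q_N(\theta^0+t/\sqrt N)-Q_N(\theta^0)\big]=Z_N't+\tfrac12t'Ht+o_p(1)\big(1+\norm{t}^2\big)
\end{equation}
uniformly for $t/\sqrt N$ in that ball, where $Z_N=N^{-1/2}\sum_i\rho_il_i$. Completing the square yields
\begin{equation}\label{linear}
\sqrt N(\hat\theta-\theta^0)=-H^{-1}\bigg\{\frac1{\sqrt N}\sum_{i=1}^Nl_i-\E(ls')\sqrt N(\hat\alpha-\alpha_0)\bigg\}+o_p(1),
\end{equation}
and the theorem follows from (\ref{if}) and the CLT. Known weights correspond to $\hat\alpha=\alpha_0$ in (\ref{linear}). The matrix $\Omega$ is then replaced by $\E(ll')$, which is at least as large.

\section{Asymptotic theory under strong identification}\label{strongid}
The derivation of (\ref{linear}) does not depend on the weights being correct, provided that they still identify $\theta^0$. It therefore also covers the case of a correctly specified conditional model.

\begin{assumption}{(Strong identification of $\theta^0$)}\label{as:strong}
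For every $\theta\in\Theta$, $\E[q(\theta)|X]\ge\E[q(\theta^0)|X]$ almost surely.
\end{assumption}

\begin{theorem}{(Asymptotic normality with misspecified weights)}\label{thm:strong}
Suppose that $\sqrt N(\hat\alpha-\alpha^\ast)=O_p(1)$ for some $\alpha^\ast$ at which $\omega(\alpha^\ast)$ is bounded. Let assumptions \ref{as:id}, \ref{as:ign} and \ref{as:strong} hold, and let assumption \ref{as:reg} hold with $\alpha^\ast$ and $\omega(\alpha^\ast)$ in place of $\alpha_0$ and $\omega$. Then, with $l=\omega(\alpha^\ast)h(\theta^0)$,
\[
\sqrt N(\hat\theta-\theta^0)\overset{d}{\to}N\big(0,H^{-1}\E(ll')H^{-1}\big).
\]
\end{theorem}

This corresponds to Theorem 4 of \citet{negi2020}. The first sentence of the statement makes explicit two conditions on which the original proof relies. The first step drops out of (\ref{linear}) because now $\E(ls')=0$.

\section{Conclusion}\label{end}
This paper derives the limiting distribution of the doubly weighted estimator from a linearization of the weights and one comparison inequality. A researcher who applies the result has no stochastic equicontinuity condition to verify. The argument uses the fact that $\hat\theta$ minimizes a locally Lipschitz objective. It does not address discontinuous objectives, or estimating equations that are not gradients.

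\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{prf}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lem:id}}}]
Overlap gives $\omega\le1/(\kappa\eta)$. The two independence conditions give
\[
\E\big[S\cdot\ind\{W=g\}\,\big|\,Y(g),X\big]=r(X,g)\,\PP(W=g|Y(g),X)=r(X,g)\,\PP(W=g|X).\qedhere
\]
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lem:weights}}}]
Put $a=\hat\alpha-\alpha_0$, and let $D_i$ be the supremum of $\norm{s_i(\alpha)-s_i}$ over $\norm{\alpha-\alpha_0}\le N^{-1/4}$. For large $N$ we have $D_i\le2B_i$, so $\E(D_i^2)\to0$ by dominated convergence. With probability approaching one, $\norm a\le N^{-1/4}$, and then the mean value theorem gives
\[
|\log\rho_i|\le B_i\norm a,\qquad|\log\rho_i+s_i'a|\le D_i\norm a\qquad\text{for all }i\le N.
\]
For every $\epsilon>0$, $\PP(\max_iB_i>\epsilon\sqrt N)\le\epsilon^{-2}\E[B^2\ind\{B>\epsilon\sqrt N\}]\to0$. Hence $m\equiv\max_i|\log\rho_i|=o_p(1)$, which proves the first claim. Since $|e^x-1-x|\le x^2$ for $|x|\le1$, when $m\le1$ we have
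\[
\sum_{i=1}^N(\rho_i-1+s_i'a)^2\le N\norm a^2\cdot\frac1N\sum_{i=1}^N(mB_i+D_i)^2=o_p(1).
\]
The third claim follows from the second because $\sum_i(s_i'a)^2\le\norm a^2\sum_iB_i^2=O_p(1)$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lem:swap}}}]
Let $\xi,\xi_1,\ldots,\xi_N$ be independent of each other and of everything else, and uniform on the $2k$ vectors $\pm2ke_j$, where $e_1,\ldots,e_k$ is the standard basis. Then $\E(\xi)=0$, $\norm\xi=2k$, and $\E[(\xi'w)^+]=\sum_j|w_j|\ge\norm w$ for all $w\in\mathbb R^k$. I first show that, for any nonrandom continuous function $A$ on $U$,
\begin{equation}\label{onestep}
\E\max_{u\in U}\{A(u)+\psi(u)\}\le\E\max_{u\in U}\{A(u)+L\xi'u\}.
\end{equation}
Let $v$ maximize $A$, and put $M=\max_u\{A(u)+L\xi'(u-v)\}$. For each $u$ we have both $M\ge A(u)+L\xi'(u-v)$ and $M\ge A(v)\ge A(u)$. Thus $M\ge A(u)+L[\xi'(u-v)]^+$. Averaging over $\xi$ alone gives
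\[
\E_\xi(M)\ge A(u)+L\norm{u-v}\ge A(u)+\psi(u)-\psi(v).
\]
Now maximize over $u$ and take expectations. Since $v$ is nonrandom, $\psi(v)$ and $L\xi'v$ have mean zero, and (\ref{onestep}) follows.

Apply (\ref{onestep}) for $i=1,\ldots,N$ in turn, conditionally on all variables with index other than $i$, to
\[
A(u)=\sum_{j<i}L_j\xi_j'u+\sum_{j>i}\psi_j(u)-\lambda N\norm u^2.
\]
Each application replaces $\psi_i(u)$ by $L_i\xi_i'u$ without lowering the expected maximum. With $T=\sum_iL_i\xi_i$, a sum of independent centered vectors, the left side of (\ref{offset}) is therefore at most
\[
\E\max_{u\in\mathbb R^k}\big\{T'u-\lambda N\norm u^2\big\}=\frac{\E\norm T^2}{4\lambda N}=\frac{k^2\,\E(L^2)}{\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:main}}}]
Let $Q(\theta)=\E[\omega q(\theta)]$. By (\ref{scores}), $\E(d|X)=0$ and $\E(b|X,W)=0$, while $d$ is a function of $(X,W)$. Hence $\E(s)=0$ and $\E(ss')=J$. Lemma \ref{lem:id}, assumption \ref{as:id} and (\ref{if}) now show that
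\begin{equation}\label{facts}
\omega\text{ is bounded},\qquad\theta^0\text{ uniquely minimizes }Q,\qquad\sqrt N(\hat\alpha-\alpha_0)=O_p(1).
\end{equation}
Until step 4, I use only (\ref{facts}) and assumption \ref{as:reg}. By (\ref{ftc}) and Fubini's theorem, $Q$ has gradient $\E[\omega h(\theta)]$ near $\theta^0$, so it is twice continuously differentiable there. As $\theta^0$ is an interior minimum, $\E(l)=0$ and the nonsingular Hessian $H$ is positive definite.

\medskip\noindent\textit{Step 1: Consistency.}
Fix $\epsilon>0$ and let $K=\{\theta\in\Theta:\norm{\theta-\theta^0}\ge\epsilon\}$. For an open ball $V$ centered in $K$, put $\Delta^V=\omega\inf_{\theta\in V\cap\Theta}[q(\theta)-q(\theta^0)]$. As $V$ shrinks to its center $\bar\theta$, dominated convergence gives $\E(\Delta^V)\to Q(\bar\theta)-Q(\theta^0)>0$. So finitely many balls with $\E(\Delta^V)>0$ cover the compact set $K$. For each of them, the LLN and $\max_i|\rho_i-1|=o_p(1)$ give
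\[
\inf_{\theta\in V\cap\Theta}Q_N(\theta)-Q_N(\theta^0)\ge\frac1N\sum_{i=1}^N\rho_i\Delta^V_i\overset{p}{\to}\E(\Delta^V)>0.
\]
Hence $\PP(\hat\theta\in K)\to0$. We may therefore choose constants $\epsilon_N\to0$ such that $\sqrt N\epsilon_N\to\infty$ and $\PP(\norm{\hat\theta-\theta^0}\le\epsilon_N)\to1$.

\medskip\noindent\textit{Step 2: Quadratic approximation.}
For $N$ large and $\norm u\le\epsilon_N$, define
\[
\phi(u)=\omega[q(\theta^0+u)-q(\theta^0)]-l'u,\qquad
C=\omega\sup_{\norm v\le\epsilon_N}\norm{h(\theta^0+v)-h(\theta^0)}.
\]
Then $\phi(0)=0$, and $\phi$ is Lipschitz with constant $C$ by (\ref{ftc}). Dominated convergence gives $\sigma_N^2\equiv\E(C^2)\to0$. With $t=\sqrt Nu$, we have the identity
\[
N[Q_N(\theta^0+u)-Q_N(\theta^0)]=Z_N't+N\E[\phi(u)]+\sum_{i=1}^N\{\phi_i(u)-\E[\phi(u)]\}+\sum_{i=1}^N(\rho_i-1)\phi_i(u).
\]
I treat the last three terms in order, uniformly in $\norm u\le\epsilon_N$. Taylor's theorem for $Q$ gives $N\E[\phi(u)]=\frac12t'Ht+o(1)\norm t^2$. Next, apply lemma \ref{lem:swap} to $\psi=\pm(\phi-\E\phi)$, with $L=C+\E(C)$ and $\lambda=\sigma_N+1/N$. The two maxima in (\ref{offset}) are nonnegative, as $u=0$ shows, and have means at most $4k^2\sigma_N$. By Markov's inequality,
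\[
\bigg|\sum_{i=1}^N\{\phi_i(u)-\E[\phi(u)]\}\bigg|\le(\sigma_N+1/N)\norm t^2+o_p(1).
\]
Finally, the Cauchy--Schwarz inequality and lemma \ref{lem:weights} give
\[
\bigg|\sum_{i=1}^N(\rho_i-1)\phi_i(u)\bigg|\le\bigg[\sum_{i=1}^N(\rho_i-1)^2\bigg]^{1/2}\bigg[\frac1N\sum_{i=1}^NC_i^2\bigg]^{1/2}\norm t=o_p(1)\norm t.
\]
This proves (\ref{quad}) uniformly in $\norm t\le\sqrt N\epsilon_N$.

\medskip\noindent\textit{Step 3: Completing the square.}
By lemma \ref{lem:weights} and the Cauchy--Schwarz inequality, replacing $\rho_i$ by $1-s_i'(\hat\alpha-\alpha_0)$ changes $Z_N=N^{-1/2}\sum_i\rho_il_i$ by at most $o_p(1)(N^{-1}\sum_i\norm{l_i}^2)^{1/2}=o_p(1)$. The LLN for $l_is_i'$ then gives
\begin{equation}\label{score}
Z_N=\frac1{\sqrt N}\sum_{i=1}^Nl_i-\E(ls')\sqrt N(\hat\alpha-\alpha_0)+o_p(1)=O_p(1).
\end{equation}
Put $\hat t=\sqrt N(\hat\theta-\theta^0)$ and $\tilde t=-H^{-1}Z_N=O_p(1)$. With probability approaching one, both have norm at most $\sqrt N\epsilon_N$. Since $\hat\theta$ minimizes $Q_N$, subtracting (\ref{quad}) at $\tilde t$ from (\ref{quad}) at $\hat t$ gives
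\[
0\ge\tfrac12(\hat t-\tilde t)'H(\hat t-\tilde t)-o_p(1)\big(1+\norm{\hat t-\tilde t}^2\big),
\]
where I used $\norm{\hat t}^2\le2\norm{\hat t-\tilde t}^2+2\norm{\tilde t}^2$. As $H$ is positive definite, $\hat t-\tilde t=o_p(1)$. Together with (\ref{score}), this proves (\ref{linear}).

\medskip\noindent\textit{Step 4: The variance.}
Substituting (\ref{if}) into (\ref{linear}),
\[
\sqrt N(\hat\theta-\theta^0)=-H^{-1}\frac1{\sqrt N}\sum_{i=1}^N\big\{l_i-\E(ls')J^{-1}s_i\big\}+o_p(1).
\]
The summands are i.i.d.\ with mean zero. Since $\E(ss')=J$, their variance is $\E(ll')-\E(ls')J^{-1}\E(sl')$, which equals $\Omega$ because $J$ is block diagonal. The CLT completes the proof.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:strong}}}]
Evaluate $\omega$ and $s$ at $\alpha^\ast$. The computation in the proof of lemma \ref{lem:id} shows that $\E[\omega|Y(g),X]=\zeta(X)$ for a bounded, strictly positive function $\zeta$. For $\theta\ne\theta^0$, the variable $\E[q(\theta)-q(\theta^0)|X]$ is nonnegative by assumption \ref{as:strong} and has positive mean by assumption \ref{as:id}. Its product with $\zeta(X)$ therefore has positive mean, that is, $Q(\theta)>Q(\theta^0)$. So (\ref{facts}) holds, and steps 1--3 give (\ref{linear}), both with $\alpha^\ast$ in place of $\alpha_0$.

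For $v\in\mathbb R^k$ and large $n$, assumption \ref{as:strong} gives $\E[n\{q(\theta^0+v/n)-q(\theta^0)\}|X]\ge0$. Letting $n\to\infty$, (\ref{ftc}) and dominated convergence yield $\E[h(\theta^0)|X]'v\ge0$. Taking $v=\pm e_j$ shows that $\E[h(\theta^0)|X]=0$, and so $\E(l|X)=\zeta(X)\E[h(\theta^0)|X]=0$. Now $l$ vanishes unless $(W,S)=(g,1)$, and on that event $s$ is a function of $X$ alone. Hence $\E(ls')=0$, and the CLT applied to (\ref{linear}) gives the result.
\end{proof}

\end{document}
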